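\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{A Short Convergence Proof for Discretizations\\ of the HiPPO-LegS ODE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HiPPO-LegS ODE is a memory unit of deep state space models, and its
coefficients are singular at the initial time. Park, Suh, Hong, and Ryu proved
that five standard discretizations of this ODE converge for every Riemann
integrable input, by computing the quadrature weights of each scheme and
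finding their limit. In this work, we give a short proof that computes no such
weights. Along an eigenvector of the HiPPO matrix, the five schemes and the
exact solution obey the same kind of running-average recurrence, and the error
is controlled by one telescoping inequality. The same inequality yields the
known $\Oh(1/n)$ rate for inputs of bounded variation and the $\Oh(1/n^2)$ rate
of the bilinear method for $C^2$ inputs.
\end{abstract}

\section{Introduction}\label{sec:intro}

State space models process a long sequence by compressing its past into a
vector of fixed dimension. The HiPPO framework of Gu, Dao, Ermon, Rudra, and
R\'e \cite{hippo}, on which architectures such as S4 \cite{s4} are built, takes
this vector to be the coefficients of a polynomial approximation of the input.
In the LegS (Legendre Scaled) variant, the state $c(t)\in\R^N$ holds the first
$N$ Legendre coefficients of the input $f$ on $[0,t]$, and it evolves by
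\begin{equation}\label{eq:legs}
c'(t)=-\frac1t Ac(t)+\frac1t Bf(t),\qquad t\in(0,T].
\end{equation}

The textbook convergence theorem for one-step methods does not cover
\eqref{eq:legs}, because the coefficients blow up at $t=0$ and the input may be
discontinuous. The main theorem of Park, Suh, Hong, and Ryu
\cite[Theorem~2]{park} states that the forward Euler, backward Euler, bilinear,
approximate bilinear, and zero-order hold methods nevertheless converge
whenever $f$ is Riemann integrable.

Their proof, the only one we know of, has four stages. Each of the five
recurrences is unrolled into a quadrature rule whose weights are matrix
products. The interior weights are shown, again scheme by scheme, to be values
of polynomials of bounded degree. The limits of these polynomials are
identified with Legendre polynomials. Finally, a limit theorem for quadrature
rules is proved and applied.

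\paragraph{Contributions.}
We prove the same theorem, with the same hypotheses and starting steps, without
any of these stages. We show that (i) along an eigenvector with eigenvalue $j$,
a step of any of the five schemes, and also a step of the exact solution, has
the form
\[
s_k\,(x_{k+1}-x_k)=j\,(g_k-x_k),\qquad k\le s_k\le k+j+1,
\]
where $g_k$ lies between the infimum and supremum of $f$ on the current mesh
cell, and (ii) the difference of two such sequences satisfies an inequality
that telescopes. Section~\ref{sec:conv} contains the whole argument. It gives
an error bound valid for every Riemann integrable input, and in
Section~\ref{sec:rates} it also gives both rates of \cite[Theorem~3]{park}.

\subsection{Related works}

\paragraph{Discretization of state space models.}
The LegS ODE comes from \cite{hippo}. Its well-posedness, the convergence of
the five schemes, and the two rates are results of \cite{park}. We also take
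from \cite{park} the idea of diagonalizing $A$ and the resulting solution
formula. Section~\ref{sec:wellposed} is a condensed account of that material,
with proofs, included to keep this paper self-contained. For the nonsingular
systems underlying S4 and S6, Yu, Lyu, and Erichson \cite{yu} prove first-order
error bounds with Lipschitz inputs.

\paragraph{ODEs with a singularity of the first kind.}
Equations with a $1/t$ coefficient are a classical subject of numerical
analysis. De Hoog and Weiss studied difference and Runge--Kutta methods for
them \cite{dhw76,dhw85}, and Burkotov\'a, Rach\r{u}nkov\'a, Stan\v{e}k, and
Weinm\"uller \cite{burkotova} treated unsmooth inhomogeneities and collocation.
Our proof follows the traditional pattern of stability plus consistency. The
idea of measuring consistency by the mean oscillation of the data is also
classical; see Sendov and Popov \cite{sendov}.

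\paragraph{Running averages in stochastic approximation.}
Recurrences that move toward the newest observation with a gain of order $1/k$
are familiar from the Robbins--Monro method \cite{robbins}.
Lemma~\ref{lem:stability} below is an elementary estimate of the type known
there as Chung's lemma \cite{chung}. What we add is the common form in
Lemma~\ref{lem:form}, which lets one such estimate settle all five schemes. No
result of the works cited in this section is assumed in our proofs.

\section{Problem setting and preliminaries}\label{sec:setting}

Fix $T>0$, $N\ge1$, and $f\colon[0,T]\to\R$. The matrix $A\in\R^{N\times N}$
and the vector $B\in\R^N$ in \eqref{eq:legs} have entries
\[
B_i=\sqrt{2i-1},\qquad
A_{il}=\begin{cases}B_iB_l&\text{if }i>l,\\ i&\text{if }i=l,\\
0&\text{if }i<l.\end{cases}
\]
A \emph{solution on $(0,T]$} is a function that is absolutely continuous on
compact subintervals of $(0,T]$ and satisfies \eqref{eq:legs} almost
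everywhere. We write $e_1$ for the first standard basis vector.

\paragraph{Numerical discretization methods.}
Let $h=T/n$, $t_k=kh$, and $f^k=f(t_k)$. Each method starts at $c^0=f(0)e_1$
and, for $0\le k<n$, determines $c^{k+1}$ as follows:
\begin{align*}
&\text{forward Euler:}&
c^{k+1}&=\bigl(I-\tfrac1kA\bigr)c^k+\tfrac1kBf^k,\\
&\text{backward Euler:}&
\bigl(I+\tfrac1{k+1}A\bigr)c^{k+1}&=c^k+\tfrac1{k+1}Bf^{k+1},\\
&\text{bilinear:}&
\bigl(I+\tfrac1{2k+2}A\bigr)c^{k+1}
 &=\bigl(I-\tfrac1{2k}A\bigr)c^k+\tfrac1{2k}Bf^k+\tfrac1{2k+2}Bf^{k+1},\\
&\text{approximate bilinear:}&
\bigl(I+\tfrac1{2k+2}A\bigr)c^{k+1}
 &=\bigl(I-\tfrac1{2k+2}A\bigr)c^k+\tfrac1{k+1}Bf^{k+1},\\
&\text{zero-order hold:}&
c^{k+1}&=Z_kc^k+A^{-1}(I-Z_k)Bf^k,
\end{align*}
where $Z_k=\exp\bigl(A\log\frac{k}{k+1}\bigr)$. At $k=0$ we use the conventions
of \cite{park}: the factors $\frac1k$ and $\frac1{2k}$ are replaced by $0$, and
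$Z_0=0$. The coefficients of these recurrences do not depend on $n$.

\paragraph{Scalar modes.}
The triangular matrix $A$ has the distinct eigenvalues $1,\dots,N$, and its
first column is $B$. We can therefore write
\begin{equation}\label{eq:modes}
e_1=\sum_{j=1}^Nv_j,\qquad Av_j=jv_j,\qquad B=Ae_1=\sum_{j=1}^Njv_j.
\end{equation}
By induction on $k$,
\begin{equation}\label{eq:discrete-modes}
c^k=\sum_{j=1}^Nx^{(j)}_kv_j,
\end{equation}
where the scalar sequence $x^{(j)}_k$ starts at $f(0)$ and is generated by the
same method with both $A$ and $B$ replaced by the number $j$.

\paragraph{Riemann's criterion.}
For bounded $f$, put
\[
M=\sup_{[0,T]}|f|,\qquad
J_k=\Bigl[\,\inf_{[t_k,t_{k+1}]}f,\ \sup_{[t_k,t_{k+1}]}f\,\Bigr],\qquad
\omega_k=\text{length of }J_k.
\]
The upper and lower Darboux sums of $f$ on the mesh differ by
$h\sum_k\omega_k$. So, if $f$ is Riemann integrable,
\begin{equation}\label{eq:riemann}
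\frac1n\sum_{k=0}^{n-1}\omega_k\to0\qquad\text{as }n\to\infty.
\end{equation}

\section{LegS has one bounded solution}\label{sec:wellposed}

We first identify the function that the schemes should approximate. For
Lebesgue integrable $f$ and $t\in(0,T]$, define
\begin{equation}\label{eq:exact}
c(t)=\sum_{j=1}^Nu^{(j)}(t)\,v_j,\qquad
u^{(j)}(t)=\frac1{t^j}\int_0^tf(r)\,jr^{j-1}\,dr=\int_0^1f(rt)\,jr^{j-1}\,dr.
\end{equation}
Since $jr^{j-1}$ is a probability density on $[0,1]$, each $u^{(j)}(t)$ is an
average of values of $f$.

\begin{theorem}[Existence and uniqueness; cf.\ {\cite[Theorem~1]{park}}]
\label{thm:wellposed}
Let $f$ be Lebesgue integrable. Then $c$ is a solution on $(0,T]$, and every
bounded solution on $(0,T]$ equals $c$. If $f$ is bounded, so is $c$. If $0$ is
a Lebesgue point of $f$, that is, $\frac1t\int_0^t|f(r)-f(0)|\,dr\to0$ as
$t\to0^+$, then $c(t)\to f(0)e_1$. In that case, a solution that is continuous
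on $[0,T]$ with initial value $c_0$ exists exactly when $c_0=f(0)e_1$, and it
is unique.
\end{theorem}

\begin{proof}
For $u=u^{(j)}$, differentiating $t^ju(t)$ gives
\begin{equation}\label{eq:scalar}
t\,u'(t)=j\,\bigl(f(t)-u(t)\bigr)
\end{equation}
almost everywhere. By \eqref{eq:modes}, $c$ is a solution. Let $\hat c$ be a
bounded solution and put $t^A=\exp(A\log t)$. The locally absolutely continuous
function $t^A(\hat c(t)-c(t))$ has derivative zero almost everywhere, so it is
constant. As $t\to0^+$, both $t^A$ and $t^Ac(t)=\sum_jt^ju^{(j)}(t)v_j$ tend to
zero. The constant therefore vanishes, and $\hat c=c$. The remaining claims
follow from $|u^{(j)}|\le\sup|f|$ and
$|u^{(j)}(t)-f(0)|\le\frac jt\int_0^t|f(r)-f(0)|\,dr$.
\end{proof}

\begin{remark}
A Riemann integrable input need not have a Lebesgue point at $0$, but it is
bounded. By the \emph{exact solution} we then mean the unique bounded solution
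\eqref{eq:exact}. In \cite{park}, the limit of the schemes is written as a
vector of Legendre coefficients. The next corollary confirms that the two
descriptions agree; it is not used afterwards.
\end{remark}

\begin{corollary}[cf.\ {\cite[Corollary~1]{park}}]
Let $\phi_i(r)=\sqrt{2i-1}\,P_{i-1}(2r-1)$, where $P_m$ is the Legendre
polynomial of degree $m$ with $P_m(1)=1$. The $i$-th component of $c(t)$ is
$\int_0^1f(rt)\phi_i(r)\,dr$.
\end{corollary}

\begin{proof}
The $\phi_i$ are orthonormal in $L^2[0,1]$, and $\phi_i(1)=B_i$. Comparing
leading coefficients shows that $(r\phi_i)'-i\phi_i$ is a combination of the
$\phi_l$ with $l<i$. The coefficient of $\phi_l$ is
\[
\int_0^1(r\phi_i)'\phi_l\,dr=B_iB_l-\int_0^1\phi_i\cdot r\phi_l'\,dr=A_{il},
\]
because $r\phi_l'$ has lower degree than $\phi_i$. Thus
$\phi=(\phi_1,\dots,\phi_N)^{\mathsf T}$ satisfies $(r\phi)'=A\phi$ and
$\phi(1)=B$. So does $\sum_jjr^{j-1}v_j$. This linear ODE is regular on
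$(0,1]$, so the two functions coincide, and \eqref{eq:exact} gives the claim.
\end{proof}

\section{Convergence of the five discretization schemes}\label{sec:conv}

In this section, $f$ is Riemann integrable and $n>N$. By
\eqref{eq:discrete-modes} and \eqref{eq:exact}, we may treat one mode at a
time. Fix a method and $j\in\{1,\dots,N\}$, and abbreviate
\[
x_k=x^{(j)}_k,\qquad u=u^{(j)},\qquad y_k=u(t_k),\qquad \eps_k=x_k-y_k.
\]
Section~\ref{subsec:form} shows that $x_k$ and $y_k$ satisfy nearly the same
recurrence, and Section~\ref{subsec:riemann} subtracts one from the other.

\subsection{The schemes and the solution are running averages of $f$}
\label{subsec:form}

The following lemma puts every step in the form of a difference equation for
\eqref{eq:scalar}, with $t/h$ replaced by a number close to $k$.

\begin{lemma}\label{lem:form}
For $1\le k<n$, there are numbers $g_k,\bar g_k\in J_k$ and $s_k,\bar s_k$ such
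that
\begin{align}
s_k\,(x_{k+1}-x_k)&=j\,(g_k-x_k),& k&\le s_k\le k+j+1,\label{eq:x}\\
\bar s_k\,(y_{k+1}-y_k)&=j\,(\bar g_k-y_k),& k+1&\le\bar s_k\le k+j.\label{eq:y}
\end{align}
\end{lemma}

\begin{proof}
Let $q_k=\bigl(\frac k{k+1}\bigr)^j$. Splitting the first integral in
\eqref{eq:exact} at $t_k$ gives
\[
y_{k+1}=q_ky_k+(1-q_k)\bar g_k,
\]
where $\bar g_k\in J_k$ is the mean of $f$ over $[t_k,t_{k+1}]$ with weight
$r^{j-1}$. This is \eqref{eq:y} with $\bar s_k=j/(1-q_k)$. The two bounds on
$\bar s_k$ are the Bernoulli inequalities $q_k\ge1-\frac j{k+1}$ and
$q_k^{-1}\ge1+\frac jk$.

Rearranging a single step of each method gives \eqref{eq:x} with the following
values.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
method & $s_k$ & $g_k$\\
\midrule
forward Euler & $k$ & $f^k$\\
backward Euler & $k+1+j$ & $f^{k+1}$\\
bilinear & $k+\frac{k}{2k+1}(j+1)$ &
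  $\frac{k+1}{2k+1}f^k+\frac{k}{2k+1}f^{k+1}$\\
approximate bilinear & $k+1+\frac j2$ & $f^{k+1}$\\
zero-order hold & $\bar s_k$ & $f^k$\\
\bottomrule
\end{tabular}
\end{center}
For the bilinear row, write the step as
\begin{equation}\label{eq:bilinear}
x_{k+1}-x_k=\frac j{2k}\,(f^k-x_k)+\frac j{2k+2}\,(f^{k+1}-x_{k+1})
\end{equation}
and multiply by $\frac{2k(k+1)}{2k+1}$. In every row, $g_k\in J_k$ and
$k\le s_k\le k+j+1$.
\end{proof}

\subsection{Convergence for Riemann integrable inputs}\label{subsec:riemann}

We can now prove \cite[Theorem~2]{park}, together with an error bound.

\begin{theorem}[Convergence]\label{thm:conv}
Let $f$ be Riemann integrable on $[0,T]$. For each of the five methods of
Section~\ref{sec:setting}, $c^n\to c(T)$ as $n\to\infty$. More precisely, there
is a constant $C_N$, depending only on $N$, such that
\begin{equation}\label{eq:bound}
\|c^n-c(T)\|\le C_N\Bigl(\frac1n\sum_{k=0}^{n-1}\omega_k+M\,\frac{\log n}n\Bigr)
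\qquad\text{for all }n>N.
\end{equation}
\end{theorem}

We bound the error in terms of the residual that the exact solution leaves in
\eqref{eq:x}, namely
\begin{equation}\label{eq:tau}
\tau_k=j\,(g_k-y_k)-s_k\,(y_{k+1}-y_k).
\end{equation}

\begin{lemma}[Stability]\label{lem:stability}
We have
$\displaystyle (n+1)|\eps_n|\le(j+1)|\eps_j|+3\sum_{k=j}^{n-1}|\tau_k|$.
\end{lemma}

\begin{proof}
By \eqref{eq:x} and \eqref{eq:tau},
$\eps_{k+1}=(1-j/s_k)\,\eps_k+\tau_k/s_k$. For $k\ge j$, the bounds on $s_k$
give
\[
0\le1-\frac j{s_k}\le\frac{k+1}{k+j+1}\le\frac{k+1}{k+2},
\qquad \frac1{s_k}\le\frac1k\le\frac3{k+2}.
\]
Hence $(k+2)|\eps_{k+1}|\le(k+1)|\eps_k|+3|\tau_k|$. Sum over $k=j,\dots,n-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Substituting \eqref{eq:y} into \eqref{eq:tau} gives
$\tau_k=j(g_k-\bar g_k)+(\bar s_k-s_k)(y_{k+1}-y_k)$. Since
$g_k,\bar g_k\in J_k$ and $|\bar s_k-s_k|\le j$,
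\begin{equation}\label{eq:consistency}
|\tau_k|\le j\,\bigl(\omega_k+|y_{k+1}-y_k|\bigr).
\end{equation}
The $j$-th iterate $x_j$ is a linear combination of $f^0,\dots,f^j$ whose
coefficients depend only on $j$ and the method, and $|y_j|\le M$. So
$(j+1)|\eps_j|\le K_jM$ for a constant $K_j$, and Lemma~\ref{lem:stability}
yields
\begin{equation}\label{eq:master}
|\eps_n|\le\frac{K_jM}n
+\frac{3j}n\sum_{k=j}^{n-1}\bigl(\omega_k+|y_{k+1}-y_k|\bigr).
\end{equation}
By \eqref{eq:y}, $|y_{k+1}-y_k|\le2jM/(k+1)$, so these increments add up to at
most $2jM\log n$. Multiplying \eqref{eq:master} by $\|v_j\|$ and summing over
$j$ proves \eqref{eq:bound}. Its right-hand side tends to zero by
\eqref{eq:riemann}.
\end{proof}

\begin{remark}
Park et al.\ \cite[Section~4.1]{park} point out that the classical local
truncation error of the approximate bilinear method need not tend to zero at
the first step. This causes no difficulty above. The error made in the first
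$j$ steps is damped by a factor $\Oh(1/n)$, and Lemma~\ref{lem:stability} needs
the later residuals to be small only on average.
\end{remark}

\section{Convergence rate analysis}\label{sec:rates}

The two rates of \cite[Theorem~3]{park} also follow from
Lemma~\ref{lem:stability}. Only the estimates of $\tau_k$ and $\eps_j$ need to
be refined.

\begin{theorem}[Convergence rates]\label{thm:rates}
If $f$ has bounded variation on $[0,T]$, then $\|c^n-c(T)\|=\Oh(1/n)$ for all
five methods. If $f\in C^2([0,T])$, then $\|c^n-c(T)\|=\Oh(1/n^2)$ for the
bilinear method.
\end{theorem}

\begin{proof}
We keep the notation of Section~\ref{sec:conv}. Let $f$ have total variation
$V<\infty$. Then $\sum_k\omega_k\le V$, and \eqref{eq:exact} gives
\[
\sum_{k=j}^{n-1}|y_{k+1}-y_k|
\le\int_0^1\sum_{k=j}^{n-1}\bigl|f(rt_{k+1})-f(rt_k)\bigr|\,jr^{j-1}\,dr\le V.
\]
By \eqref{eq:master}, $|\eps_n|\le(K_jM+6jV)/n$. This proves the first claim.

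Now let $f\in C^2([0,T])$ and $L=\max|f''|$, and consider the bilinear method.
Differentiating under the last integral in \eqref{eq:exact} shows that $u$ is
$C^2$ with $|u''|\le\frac j{j+2}L$. By \eqref{eq:scalar}, $u$ is then $C^3$ on
$(0,T]$, and
\[
|t\,u'''(t)|=|jf''(t)-(j+2)u''(t)|\le2jL.
\]
Recall that \eqref{eq:x} is \eqref{eq:bilinear} multiplied by
$\frac{2k(k+1)}{2k+1}$, and note that $\frac jk(f^k-y_k)=hu'(t_k)$ by
\eqref{eq:scalar}. Therefore
\[
\tau_k=\frac{2k(k+1)}{2k+1}
\Bigl(\frac h2\bigl(u'(t_k)+u'(t_{k+1})\bigr)-\int_{t_k}^{t_{k+1}}u'(t)\,dt\Bigr).
\]
The term in large parentheses is the error of the trapezoidal rule for $u'$ on
one cell, whose absolute value is at most
$\frac{h^3}{12}\max_{[t_k,t_{k+1}]}|u'''|$. Thus
\[
|\tau_k|\le2k\cdot\frac{h^3}{12}\cdot\frac{2jL}{kh}=\frac{jL}3\,h^2.
\]
The scalar scheme, including its step at $k=0$, reproduces constant inputs.
Hence $x_j-f(0)$ is a fixed linear combination of the numbers
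$f^l-f(0)=\Oh(h)$, $0\le l\le j$. Also $y_j-f(0)=\Oh(h)$ by \eqref{eq:exact}, so
$\eps_j=\Oh(h)$. Lemma~\ref{lem:stability} now gives
$(n+1)|\eps_n|=\Oh(h+nh^2)=\Oh(1/n)$, which proves the second claim.
\end{proof}

\begin{remark}
The bound \eqref{eq:bound} also gives rates for inputs of unbounded variation.
If $f$ is H\"older continuous with exponent $\alpha\in(0,1)$, then
$\omega_k=\Oh(h^\alpha)$ uniformly in $k$, and all five methods have error
$\Oh(n^{-\alpha})$.

Another example is $f(t)=t^{1/20}\sin(1/t)$ with $f(0)=0$, for which slow
convergence is observed numerically in \cite[Figure~1(d)]{park}. There are
$\Oh(h^{-1/2})$ cells with $t_k<\sqrt h$, and on each of them
$\omega_k=\Oh(h^{1/40})$. The other cells contribute at most
$\int_{\sqrt h}^T|f'|=\Oh(h^{-19/40})$ to $\sum_k\omega_k$. So
$\sum_k\omega_k=\Oh(h^{-19/40})$, and the error is $\Oh(n^{-21/40})$.
\end{remark}

\section{Conclusion}

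We gave a short proof of the convergence theorem of Park, Suh, Hong, and Ryu
for the HiPPO-LegS ODE. Lemma~\ref{lem:form} puts the five schemes and the
exact solution in a common form, and Lemma~\ref{lem:stability} bounds their
difference by a telescoping sum. Riemann's criterion then gives convergence
(Theorem~\ref{thm:conv}), and sharper bounds on the same residual give the
first- and second-order rates (Theorem~\ref{thm:rates}). The only properties of
$A$ and $B$ used in these proofs are those recorded in \eqref{eq:modes}.

\end{document}
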